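# Optimal Replacement Bounds for Sampled Gaussian Mechanisms: A Sharp Threshold at Sampling Rate One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahloujifar, Sablayrolles, Cormode and Jha found the optimal membership inference advantage against composed Poisson-sampled Gaussian mechanisms when a record is added or removed. They left the replacement game open. The worst-case pair of distributions for that game is known, and we determine its structure. For every noise level and every sampling rate $q<1$, it is equivalent to an unsampled Gaussian mechanism with a random, publicly announced noise level **if and only if $q\le 1/2$**.

For rates up to $1/2$, this gives upper and lower bounds on the optimal advantage. Over $T$ steps with the same rate and noise $\sigma$, they agree to a factor $1+O_\sigma(1/T)$. It also shows that such parameters, if they guarantee $(\epsilon,\delta)$-differential privacy under replacement, allow no more advantage than the Gaussian mechanism calibrated to $(\epsilon,\delta)$. This conversion is optimal at each rate $q\le1/2$. For every $q\in(1/2,1)$, $\epsilon>0$ and $\delta\in(0,1)$, we construct a counterexample to it. Over all rates and privacy targets, the conversion can underestimate the Gaussian parameter of the advantage by a factor approaching 2, and by no more.

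## 1 Introduction

A membership inference attack uses a trained model to decide whether a given record took part in training [Shokri et al., 2017]. The usual provable defense is DP-SGD [Abadi et al., 2016], which releases noisy sums of clipped gradients over random batches. Its $(\epsilon,\delta)$ guarantee limits the attacker's advantage, but the generic conversion of Humphries et al. [2020] is weak. At $(4,10^{-5})$ it allows an advantage of about $0.96$.

Mahloujifar et al. [2022] avoid this conversion. They express the optimal add/remove advantage as a total variation distance and estimate it by simulation. For the game in which one record is *replaced* by another, they suggest doubling their bound. They note that this is loose under sampling and ask for a tight bound (their Remarks 1 and 2). Replacement matters because the standard experiment of Yeom et al. [2018] keeps the dataset size fixed, and because it also models inference of a known member's attributes.

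An accountant can evaluate the replacement advantage numerically for any one choice of parameters. That does not tell us how the advantage grows with training, or how large it can be over all runs with the same $(\epsilon,\delta)$. Both questions have simple answers without sampling, so we ask:

*When does a sampled Gaussian mechanism under replacement behave like an unsampled one?*

**Our contributions.** Throughout, batches are Poisson sampled, rates and noise levels are fixed in advance, queries are adaptive, and the attacker sees every noisy sum.

- **An exact representation.** At rate $q\le1/2$, the worst-case replacement step is equivalent to drawing a random $V\le1/\sigma^2$, announcing it, and testing $\mathcal N(\sqrt V,1)$ against $\mathcal N(0,1)$. For $1/2<q<1$ there is no representation with any law of $V$, whatever the noise and the number of steps (Theorem 4).
- **Matching bounds.** For rates at most $1/2$, the advantage has a Gaussian upper bound that needs one scalar integral per step. We give two lower bounds. One shows that, for constant parameters, the upper bound cannot be improved by more than a factor $1+O_\sigma(1/T)$, uniformly in $q$ (Theorem 6).
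- **The optimal conversion, and counterexamples.** Among runs with a given rate $q\le1/2$ whose parameters guarantee $(\epsilon,\delta)$-DP under replacement, the supremum of the advantage is that of the calibrated Gaussian mechanism. At $(4,10^{-5})$ it is about $0.356$. For every $1/2<q<1$ the supremum is strictly larger (Theorem 8). Theorem 9 bounds the worst-case excess.

## 2 Background

### 2.1 Privacy profiles and Gaussian pairs

For mutually absolutely continuous distributions $P,Q$, the privacy loss is $\ell=\log(dP/dQ)$ and the privacy profile is
$$\delta_{P,Q}(\epsilon)=\mathbb E_Q(e^\ell-e^\epsilon)_+=\sup_{A}\,\big[P(A)-e^\epsilon Q(A)\big],\qquad \epsilon\in\mathbb R .$$
Its value at $0$ is $\mathbf{TV}(P,Q)$. One pair *dominates* another if its profile is at least as large at every real $\epsilon$.

We use the composition theorem of Zhu et al. [2022, Theorem 10]. If, for every history, the two conditional laws of step $i$ are dominated by $(P_i,Q_i)$, then the two transcripts are dominated by $(\bigotimes_i P_i,\bigotimes_i Q_i)$.

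The pair $(\mathcal N(\sqrt v,1),\mathcal N(0,1))$ has profile [Balle and Wang, 2018]
$$\Delta(v,\epsilon)=\Phi\Big(\frac{\sqrt v}2-\frac{\epsilon}{\sqrt v}\Big)-e^\epsilon\,\Phi\Big(-\frac{\sqrt v}2-\frac{\epsilon}{\sqrt v}\Big).$$
We call $v$ its *strength*. It is the square of the Gaussian DP parameter. The advantage at strength $v$ is $F(v)=\Delta(v,0)=2\Phi(\sqrt v/2)-1$. Differentiation gives
$$\partial_v\Delta(v,\epsilon)=\frac{1}{2\sqrt{2\pi v}}\exp\Big(\frac\epsilon2-\frac v8-\frac{\epsilon^2}{2v}\Big).\tag{1}$$
For $\epsilon\ge0$ and $\delta\in(0,1)$, let $v^*=v^*(\epsilon,\delta)$ be the unique solution of $\Delta(v^*,\epsilon)=\delta$.

### 2.2 Completely monotone functions

A smooth function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. We use three standard facts [Schilling et al., 2012, Chapters 1 and 3].

1. These functions are exactly the Laplace transforms of positive measures on $[0,\infty)$ (Bernstein's theorem).
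2. They are closed under sums, products and convergent positive mixtures.
3. If $g\ge0$ and $g'$ is completely monotone, then $e^{-cg}$ is completely monotone for every $c>0$.

Let $\mathcal C$ be the class of even continuous functions $f$ on $\mathbb R$ for which $\xi\mapsto f(\sqrt\xi)$ is completely monotone. Its use to recognize Gaussian scale mixtures is classical [Andrews and Mallows, 1974].

### 2.3 Membership inference under replacement

The pair in Lemma 1 below is not new. Koskela et al. [2020] use it for numerical accounting, and Pradhan et al. [2025] use it to audit DP-SGD. The closest work on its advantage is by Cherubin et al. [2024], who approximate it by $2\Phi(q\sqrt T/\sigma)-1$ up to an additive error term.

Central limit theorems [Dong et al., 2022] and Edgeworth expansions [Zheng et al., 2020] also approximate compositions by Gaussian pairs. Our representation is exact at every $T$, and it fixes the sign of the approximation error. Kaissis et al. [2024] show that runs sharing one $(\epsilon,\delta)$ can differ considerably in vulnerability. For replacement and rates up to $1/2$, we identify the worst case of the advantage.

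Some consequences of our representation have counterparts in finance. The function $\Delta$ is the Black–Scholes call price, and (3) below is the mixing formula of Hull and White [1987]. The step from (3) to Theorem 6(c) is the volatility smile theorem of Renault and Touzi [1996]. In those models the variance is random by assumption. Here the main work is to prove that such a variance exists.

## 3 The replacement game and total variation

### 3.1 Security game

A *schedule* is a list $S=((q_i,\sigma_i))_{i\le T}$ with $q_i\in(0,1]$ and $\sigma_i>0$. It is *constant* if all entries are equal. Step $i$ includes each record in a batch $B_i$ independently with probability $q_i$ and releases
$$\sum_{z\in B_i}g_i(z)+\mathcal N(0,\sigma_i^2I),\qquad \|g_i(z)\|_2\le1 .$$
The query $g_i$ may depend on earlier outputs. The game is as follows.

1. The adversary chooses a dataset $D$ and two records $z_0,z_1$.
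2. The challenger draws a uniform bit $j$ and runs the $T$ steps on $D\cup\{z_j\}$.
3. The adversary sees all outputs and returns a guess $j'$.

Let $\mathbf{Adv}(S)$ be the supremum of $2\Pr[j'=j]-1$ over adversaries and queries. Define
$$P_{q,\sigma}=(1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2),\qquad Q_{q,\sigma}=(1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(-1,\sigma^2).$$
The *pair of $S$* is $(\bigotimes_iP_{q_i,\sigma_i},\bigotimes_iQ_{q_i,\sigma_i})$, and $\delta_S$ denotes its profile.

**Lemma 1 (known).** *The pair of $S$ dominates the two transcript laws in the game, with equality for some queries. In particular, $\mathbf{Adv}(S)=\delta_S(0)$.*

*Proof.* Consider one step. By joint convexity of the profile, we may condition on the batch drawn from $D$ and subtract its sum. Take a test that accepts $\mathcal N(0,\sigma^2I)$ with probability $\Phi(-y)$. By the Neyman–Pearson lemma, after any shift of norm at most 1 its acceptance probability lies between $\Phi(-y-1/\sigma)$ and $\Phi(-y+1/\sigma)$. So it does no better than the half-line $(\sigma y,\infty)$ does on $(P_{q,\sigma},Q_{q,\sigma})$. Now apply the composition theorem. Equality holds for $g_i(z_1)=1$, $g_i(z_0)=-1$ and $g_i=0$ on $D$. □

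We say that $S$ is $(\epsilon,\delta)$-DP if $\delta_S(\epsilon)\le\delta$. By Lemma 1, any valid replacement accountant that sees only the schedule certifies this condition.

For $\epsilon\ge0$, define the *equivalent strength* $v_S(\epsilon)$ by $\Delta(v_S(\epsilon),\epsilon)=\delta_S(\epsilon)$. Then $\mathbf{Adv}(S)=F(v_S(0))$, and $S$ is $(\epsilon,\delta)$-DP exactly when $v_S(\epsilon)\le v^*(\epsilon,\delta)$.

### 3.2 Conditionally Gaussian pairs

**Definition 2.** A pair $(P,Q)$ is *conditionally Gaussian with strength $V$* if, under $Q$, its privacy loss has the law of $-V/2+\sqrt V Z$. Here $V\ge0$ is a random variable and $Z$ is an independent standard normal.

This is the privacy loss of a mechanism that announces $V$ and then runs the Gaussian pair of strength $V$. Consequently
$$\delta_{P,Q}(\epsilon)=\mathbb E\,\Delta(V,\epsilon),\qquad \mathbb E_Qe^{s\ell}=\mathbb E\,e^{s(s-1)V/2}.\tag{2}$$
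Under products of pairs, strengths add independently. We compare averages over $V$ using the argument of Pratt [1964].

**Lemma 3.** *Let $V>0$ be bounded. Let $f_1,f_2$ be continuous on $[0,\infty)$, with positive continuous derivatives on $(0,\infty)$. If $f_2'/f_1'$ is nondecreasing, then $f_1^{-1}(\mathbb Ef_1(V))\le f_2^{-1}(\mathbb Ef_2(V))$.*

*Proof.* The function $f_2\circ f_1^{-1}$ is convex. Apply Jensen's inequality. □

## 4 Membership Inference Bounds under Replacement

### 4.1 Warm up: Revealing the sample

At $q=1$, one step is Gaussian with strength $4/\sigma^2$. At $q<1$, we could reveal whether the target record was sampled. This gives a conditionally Gaussian pair whose strength is $4/\sigma^2$ with probability $q$ and $0$ otherwise. It has the correct one-step advantage,
$$\mathbf{TV}(P_{q,\sigma},Q_{q,\sigma})=qF(4/\sigma^2).$$
However, it is only an upper bound under composition, and it loses most of the benefit of sampling. The exact representation uses a different random variable, which never exceeds $1/\sigma^2$.

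### 4.2 With hidden sampling

**Theorem 4 (Threshold at one half).** *Let $\sigma>0$, $T\ge1$ and $0<q<1$. The pair of the constant schedule with these parameters is conditionally Gaussian if and only if $q\le1/2$. In that case the one-step strength $V_{q,\sigma}$ lies in $(0,1/\sigma^2]$. Moreover, $\Pr[V_{1/2,\sigma}=1/\sigma^2]=1/2$.*

Hence any schedule with all $q_i\le1/2$ satisfies, for independent $V_i\sim V_{q_i,\sigma_i}$,
$$\delta_S(\epsilon)=\mathbb E\,\Delta(V_1+\dots+V_T,\epsilon),\qquad \mathbf{Adv}(S)=\mathbb E\,F(V_1+\dots+V_T).\tag{3}$$

The proof expresses the logarithmic derivative of a privacy loss density through three building blocks. For $\beta\ge0$, put
$$w_\beta(x)=\operatorname{arsinh}(e^\beta\sinh x),\qquad r_\beta=\cosh w_\beta,\qquad y_\beta=\tanh w_\beta .$$
Primes denote derivatives in $x$.

**Lemma 5.** *For every $\beta\ge0$, the functions $r_\beta^{-2}$, $w_\beta'$ and $y_\beta/x$ belong to $\mathcal C$.*

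Appendix A proves the lemma.

*Proof of Theorem 4.* **Step 1: the density of the privacy loss.** Set
$$t=1/\sigma^2,\qquad a=e^{t/2}\,\frac{1-q}{q},\qquad b=\log a .$$
Note that $q\le1/2$ is equivalent to $t\le2b$.

Let $u$ be the one-step output divided by $\sigma^2$. Relative to $u\sim\mathcal N(0,t)$, the laws $P$ and $Q$ have densities $qe^{-t/2}(a+e^{u})$ and $qe^{-t/2}(a+e^{-u})$. Writing $x=\ell/2$, we have
$$e^{2x}=\frac{a+e^u}{a+e^{-u}},\qquad\text{equivalently}\qquad \sinh(u-x)=a\sinh x.\tag{4}$$
Thus $u=x+w$, where $w=\operatorname{arsinh}(a\sinh x)$.

Since $w'\cosh w=a\cosh x$,
$$\sqrt{(a+e^u)(a+e^{-u})}=ae^{-x}+e^w=a\cosh x+\cosh w=(1+w')\cosh w .$$
Also $du/dx=1+w'$. Therefore, under the measure $\sqrt{dP\,dQ}$, the variable $x$ has the even density
$$\nu(x)=\frac{qe^{-t/2}}{\sqrt{2\pi t}}\;e^{-(x+w)^2/(2t)}\,(1+w')^2\cosh w.\tag{5}$$
This formula holds for all $0<q<1$.

Differentiating $w'\cosh w=a\cosh x$ gives $w''=(1-w'^2)\tanh w$. It follows that
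$$G(x):=-\frac{\nu'(x)}{x\,\nu(x)}=\frac{(x+w)(1+w')}{tx}-(2-w')\frac{\tanh w}{x}.\tag{6}$$

**Step 2: $G\in\mathcal C$ when $q\le1/2$.** Now $b>0$, $w=w_b$ and $w_0=x$. Direct differentiation gives
$$\partial_\beta w_\beta=y_\beta,\qquad \partial_\beta y_\beta=y_\beta r_\beta^{-2},\qquad y_\beta'=w_\beta' r_\beta^{-2}.$$
Put $d=w-x$. Then
$$d=\int_0^by_\beta\,d\beta,\qquad d'=\int_0^bw_\beta'r_\beta^{-2}\,d\beta.\tag{7}$$
By Lemma 5, both $d/x$ and $d'$ are in $\mathcal C$. Substituting $w=x+d$ in (6),
$$G=\Big(\frac1t-\frac1{2b}\Big)\Big(2+\frac dx\Big)(2+d')+\frac{2+d'}{b}+\frac{d'}{2b}\cdot\frac dx+\frac{d/b-y_b+d'y_b}{x}.\tag{8}$$
The first three terms are in $\mathcal C$, because $t\le2b$.

For the last term, integration by parts in $\beta$ gives
$$y_b-\frac db=\int_0^b\frac\beta b\,y_\beta r_\beta^{-2}\,d\beta .$$
Next, $w_\beta'y_b=y_\beta w_b'$, since both sides equal $e^{\beta+b}\sinh x\cosh x/(r_\beta r_b)$. With (7), this gives
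$$d'y_b=\int_0^b(1+d')\,y_\beta r_\beta^{-2}\,d\beta .$$
The last term of (8) is therefore
$$\int_0^b\frac{y_\beta}{x}\;r_\beta^{-2}\,\Big(d'+1-\frac\beta b\Big)\,d\beta .$$
All three factors are in $\mathcal C$. Hence $G\in\mathcal C$.

**Step 3: the representation.** The function $g(\xi)=\log\nu(0)-\log\nu(\sqrt\xi)$ vanishes at $0$ and has the completely monotone derivative $G(\sqrt\xi)/2$. So $\nu\in\mathcal C$.

By Bernstein's theorem, $\nu(\ell/2)$ is a positive mixture of the functions $e^{-\ell^2/(2v)}$ with $0<v\le\infty$. The value $v=\infty$ has no weight, because $\nu$ is integrable. The density of $\ell$ under $Q$ is $\frac12e^{-\ell/2}\nu(\ell/2)$, and $e^{-\ell/2-\ell^2/(2v)}$ is proportional to the density of $\mathcal N(-v/2,v)$. Thus the law of $\ell$ is a positive mixture of these normal laws. The mixing measure has total mass 1, so it is the law of a strength $V_{q,\sigma}>0$. Taking products handles every $T$.

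**Step 4: the support and the converse.** Let $0<q<1$ be arbitrary and put $k=s-1$. By (4),
$$e^\ell=\frac{e^u}{a}\,J(u),\qquad J(u)=\frac{1+ae^{-u}}{1+e^{-u}/a}.$$
Under $P$, the law of $u$ is $(1-q)\mathcal N(0,t)+q\,\mathcal N(t,t)$. For $m\in\{0,t\}$, exponential tilting gives
$$\mathbb E_{\mathcal N(m,t)}e^{k\ell}=a^{-k}e^{km+k^2t/2}\;\mathbb E_{\mathcal N(m+kt,\,t)}J^k .$$
The last expectation tends to 1 as $k\to\infty$. Indeed, $J^k\to1$ uniformly on $\{u\ge kt/2\}$. The complement has probability at most $e^{-k^2t/8}$, and $J$ is bounded.

The component $m=t$ dominates, so
$$M(s):=\mathbb E_Qe^{s\ell}=\mathbb E_Pe^{k\ell}=(q+o(1))\Big(\frac q{1-q}\Big)^{s-1}e^{s(s-1)t/2}\qquad(s\to\infty).$$
Suppose the $T$-step pair has strength $V$. By (2),
$$\mathbb E\,e^{s(s-1)(V-Tt)/2}=(q^T+o(1))\Big(\frac q{1-q}\Big)^{T(s-1)}.$$
The right side is $e^{O(s)}$, which forces $V\le Tt$ almost surely. The left side then converges to $\Pr[V=Tt]\le1$, which forces $q\le1/2$. For $q=1/2$ and $T=1$, the limit is $1/2$. □

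### 4.3 Computing and bounding the advantage

The bounds below do not require the law of $V$. For step $i$, let $K_i$ and $W_i$ be the mean and variance of the privacy loss under $P_i=P_{q_i,\sigma_i}$, and write $Q_i=Q_{q_i,\sigma_i}$. Define
$$h_i=-8\log\int\sqrt{dP_i\,dQ_i},\qquad H=\sum_ih_i,\qquad \rho=\frac{\sum_i(W_i-2K_i)}{\big(\sum_iK_i\big)^2}.$$
Each of $h_i,K_i,W_i$ is computed from one-dimensional integrals.

**Theorem 6 (Upper and lower bounds).** *Suppose all sampling rates are at most $1/2$.*

*(a) If $SS'$ is the concatenation of two schedules, then $v_{SS'}(0)\ge v_S(0)+v_{S'}(0)$. Moreover,*
$$F\Big(\sum_iF^{-1}\big(q_iF(4/\sigma_i^2)\big)\Big)\le\mathbf{Adv}(S)\le F(H).$$

*(b) $\mathbf{Adv}(S)\ge F(H)/(1+\rho)$. For a constant schedule, $0\le\rho\le C_\sigma/T$, where $C_\sigma$ depends only on $\sigma$.*

*(c) $v_S(\epsilon)$ is nondecreasing on $[0,\infty)$. In particular, if $S$ is $(\epsilon,\delta)$-DP, then $\mathbf{Adv}(S)\le F(v^*(\epsilon,\delta))$.*

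*Proof.* Let $V=\sum_iV_i$ as in (3). By (1), $F'(v)$ is proportional to $e^{-v/8}/\sqrt v$.

(a) Apply Lemma 3 with $f_1=F$ and $f_2(v)=1-e^{-v/8}$. The ratio of derivatives is proportional to $\sqrt v$. Using (2) at $s=1/2$, we get
$$v_S(0)\le-8\log\mathbb Ee^{-V/8}=H .$$
Next take $f_1=F$ and $f_2=F(\cdot+c)$ with $c\ge0$. The ratio is proportional to $\sqrt{v/(v+c)}$, so $\mathbb EF(V+c)\ge F(v_S(0)+c)$. Let $V'$ be the independent strength of $S'$. Applying this inequality to each of $V$ and $V'$,
$$\mathbb EF(V+V')\ge\mathbb EF(v_S(0)+V')\ge F(v_S(0)+v_{S'}(0)).$$
Iterating down to single steps gives the lower bound.

(b) Under $P_i$, the privacy loss has the law of $V_i/2+\sqrt{V_i}Z$. Thus $\mathbb EV_i=2K_i$ and $\operatorname{Var}V_i=4(W_i-2K_i)$. It follows that $\rho=\operatorname{Var}V/(\mathbb EV)^2$.

The function $F(v)/v=\int_0^1F'(\lambda v)\,d\lambda$ is convex, since $F'$ is. Apply Jensen's inequality under the law of $V$ reweighted by $V/\mathbb EV$, whose mean is $(1+\rho)\mathbb EV$:
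$$\mathbb EF(V)\ge\frac{F((1+\rho)\,\mathbb EV)}{1+\rho}\ge\frac{F(H)}{1+\rho}.$$
The last step uses $H\le\mathbb EV$, which also follows from Jensen's inequality.

For a constant schedule, $T\rho\le\mathbb EV_1^2/(\mathbb EV_1)^2$. Equation (4) gives $|\ell|\le2\sinh|u|/a\le4q\sinh|u|$. Hence $3\,\mathbb EV_1^2\le\mathbb E_Q\ell^4=O_\sigma(q^4)$. Pinsker's inequality gives $\mathbb EV_1=2K_1\ge4q^2F(4/\sigma^2)^2$. The ratio is therefore bounded independently of $q$.

(c) For $0\le\epsilon'\le\epsilon$, take $f_1=\Delta(\cdot,\epsilon')$ and $f_2=\Delta(\cdot,\epsilon)$. By (1), the ratio of derivatives is proportional to $\exp(-(\epsilon^2-\epsilon'^2)/(2v))$, which is nondecreasing. Lemma 3 gives $v_S(\epsilon')\le v_S(\epsilon)$. □

The proof of (c) applies to every conditionally Gaussian pair with bounded positive strength.

## 5 Optimality and Counterexamples

### 5.1 The threshold appears at every privacy level

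The failure of the representation above $1/2$ does not by itself show that the bounds fail. To prove that they do, we expand the equivalent strength for long runs with large noise.

**Lemma 7.** *Fix $q\in(0,1)$ and $\epsilon\ge0$. Let $S$ be the constant schedule with $T$ steps, rate $q$ and $\sigma^2=4q^2T/A$. Uniformly for $A$ in compact subsets of $(0,\infty)$, we have $H=A+O(1/T)$ and*
$$v_S(\epsilon)=H+\eta\Big(\frac{\epsilon^2}{A^2}-\frac1A\Big)+O(T^{-3}),\qquad \eta=\frac{(1-q)(1-2q)A^3}{12q^2T^2}.$$

Appendix B proves the lemma.

**Theorem 8 (Tightness and failure of the Gaussian conversion).** *Fix $\epsilon>0$, $\delta\in(0,1)$ and $q\in(0,1)$. For all large $T$, there is a constant schedule $S$ with $T$ steps and rate $q$ such that $\delta_S(\epsilon)=\delta$ and*
$$\mathbf{Adv}(S)=F\left(v^*\Big[1+\frac{(1-q)(2q-1)\,\epsilon^2}{12q^2T^2}+o(T^{-2})\Big]\right).$$
*Consequently, the supremum of the advantage over constant $(\epsilon,\delta)$-DP schedules of rate $q$ equals $F(v^*)$ if $q\le1/2$, and exceeds $F(v^*)$ if $q>1/2$. For every $q\in(1/2,1)$, the concatenation inequality and the upper bound in Theorem 6(a) also fail for some schedules of rate $q$.*

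*Proof.* The quantity $v_S(\epsilon)$ is continuous in $A$. By Lemma 7 it converges to $A$, uniformly near $v^*$. The intermediate value theorem gives $A_T\to v^*$ with $v_S(\epsilon)=v^*$.

Subtracting the expansions at $0$ and at $\epsilon$ gives
$$v_S(0)=v^*-\eta\,\epsilon^2/A_T^2+O(T^{-3}).$$
This is the stated formula. Together with Theorem 6(c), it proves the claims about the supremum.

If $q>1/2$, then $\eta<0$, so $v_S(0)=H-\eta/A+O(T^{-3})>H$ for large $T$. Running $S$ twice doubles $T$, $A$, $H$ and $\eta$. Hence $v_{SS}(0)-2v_S(0)=\eta/A+O(T^{-3})<0$. □

The effect is also visible in short runs. For a numerical illustration, take one step with $q=0.99$ and $\sigma=1$. It is $(8.76,10^{-5})$-DP and has advantage about $0.676$. The Gaussian mechanism calibrated to the same guarantee has advantage about $0.63$.

### 5.2 How large the failure can be

Let $C(q)$ be the supremum of $v_S(0)/v_S(\epsilon)$ over all $\epsilon\ge0$ and all schedules with rates at most $q$. This is the smallest constant for which $(\epsilon,\delta)$-DP always implies $\mathbf{Adv}(S)\le F(C(q)\,v^*)$ for these schedules.

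**Theorem 9.** *If $q\le1/2$, then $C(q)=1$. If $1/2<q\le1$, then*
$$4q^2\le C(q)\le7-\frac3q .$$
*In particular, $C(1)=4$. Every $(\epsilon,\delta)$-DP schedule has advantage at most $F(4v^*)$, and no smaller constant works for all schedules and privacy targets.*

A factor 4 in strength is a factor 2 in the Gaussian DP parameter. The proof, in Appendix C, places each high-rate step between two conditionally Gaussian pairs built from the critical case $q=1/2$.

## 6 Conclusion

Under replacement, Poisson sampling at a rate up to one half is exactly equivalent, in the worst case, to randomizing a public Gaussian noise level. This yields nearly matching bounds on the advantage and the optimal conversion from $(\epsilon,\delta)$. The representation, the Gaussian upper bound and the conversion all fail at every rate strictly between one half and one.

The conversion applies to guarantees that hold for all queries with a given schedule. We do not claim it for an $\epsilon$ measured by auditing one model, or for adaptively chosen noise levels. We also have not determined $C(q)$ for $1/2<q<1$. The bounds in Theorem 9 meet at both ends of that interval, and we conjecture that the lower one is exact.

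## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
- D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *JRSS B*, 1974.
- B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.
- G. Cherubin, B. Köpf, A. Paverd, S. Tople, L. Wutschitz and S. Zanella-Béguelin. Closed-form bounds for DP-SGD against record-level inference. arXiv:2402.14397, 2024.
- J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *JRSS B*, 2022.
- J. Hull and A. White. The pricing of options on assets with stochastic volatilities. *Journal of Finance*, 1987.
- T. Humphries et al. Investigating membership inference attacks under data dependencies. arXiv:2010.12112, 2020.
- G. Kaissis, S. Kolek, B. Balle, J. Hayes and D. Rueckert. Beyond the calibration point: Mechanism comparison in differential privacy. *ICML*, 2024.
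- A. Koskela, J. Jälkö and A. Honkela. Computing tight differential privacy guarantees using FFT. *AISTATS*, 2020.
- S. Mahloujifar, A. Sablayrolles, G. Cormode and S. Jha. Optimal membership inference bounds for adaptive composition of sampled Gaussian mechanisms. arXiv:2204.06106, 2022.
- G. Pradhan, J. Jälkö, S. Zanella-Béguelin and A. Honkela. Beyond membership: Limitations of add/remove adjacency in differential privacy. arXiv:2511.21804, 2025.
- J. W. Pratt. Risk aversion in the small and in the large. *Econometrica*, 1964.
- E. Renault and N. Touzi. Option hedging and implied volatilities in a stochastic volatility model. *Mathematical Finance*, 1996.
- R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*, second edition. De Gruyter, 2012.
- R. Shokri, M. Stronati, C. Song and V. Shmatikov. Membership inference attacks against machine learning models. *IEEE S&P*, 2017.
- S. Yeom, I. Giacomelli, M. Fredrikson and S. Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. *CSF*, 2018.
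- Q. Zheng, J. Dong, Q. Long and W. J. Su. Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion. *ICML*, 2020.
- Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

## A Proof of Lemma 5

Choose $\alpha\in(0,\pi/2]$ with $e^\beta=1/\sin\alpha$, and put $\xi=x^2$. We have $\sin(\alpha+ix)\sin(\alpha-ix)=\sin^2\alpha+\sinh^2x$. Euler's product for the sine then gives
$$r_\beta^2=1+\frac{\sinh^2x}{\sin^2\alpha}=\prod_{k\in\mathbb Z}\Big(1+\frac{\xi}{(\alpha+k\pi)^2}\Big),\qquad \frac{\sinh^2x}{x^2}=\prod_{k\ne0}\Big(1+\frac\xi{(k\pi)^2}\Big).$$
At $\alpha=\pi/2$, the first product is $\cosh^2x$.

Let $\Theta_\lambda(\alpha)=\sum_{k\in\mathbb Z}e^{-\lambda(\alpha+k\pi)^2}$. Apply the identity $\log(1+\xi/c)=\int_0^\infty(1-e^{-\xi\lambda})e^{-c\lambda}\,d\lambda/\lambda$ to each factor. This shows that the three functions
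$$\log r_\beta^2,\qquad\log\frac{r_\beta^2}{\cosh^2x},\qquad\log\frac{x^2r_\beta^2}{\sinh^2x}\tag{9}$$
have the form $\int_0^\infty(1-e^{-\xi\lambda})\,m(\lambda)\,d\lambda/\lambda$, where $m(\lambda)$ is respectively
$$\Theta_\lambda(\alpha),\qquad\Theta_\lambda(\alpha)-\Theta_\lambda(\pi/2),\qquad\Theta_\lambda(\alpha)-\Theta_\lambda(0)+1 .$$

We check that all three weights are nonnegative. This is clear for the first. With $p=e^{-1/\lambda}$, Poisson summation and Jacobi's triple product give
$$\Theta_\lambda(\alpha)=\frac1{\sqrt{\pi\lambda}}\prod_{n\ge1}(1-p^{2n})\big(1+2p^{2n-1}\cos2\alpha+p^{4n-2}\big).$$
Every factor is positive and is smallest at $\alpha=\pi/2$. So the second weight is nonnegative. The third is at least
$$1-\Theta_\lambda(0)+\Theta_\lambda(\pi/2)=2\sum_{n\ge1}(-1)^{n+1}e^{-\lambda n^2\pi^2/4}\ge0,$$
since the terms alternate and decrease in absolute value.

Each function $g$ in (9) is thus nonnegative and has a completely monotone derivative in $\xi$. Hence $e^{-cg}\in\mathcal C$ for $c>0$. The lemma follows, because $w_\beta'=e^\beta\cosh x/r_\beta$ and $y_\beta/x=e^\beta\sinh x/(xr_\beta)$. □

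## B Proof of Lemma 7

Here $t=1/\sigma^2=A/(4q^2T)$. As before, $M(s)=\mathbb E_Qe^{s\ell}$ refers to one step, and $h=-8\log M(1/2)$, so that $H=Th$. Implicit constants may depend on $q$, $\epsilon$ and the compact range of $A$.

**One step.** Let $L(u)=\log(1-q+qe^{u-t/2})$. With $u=\sqrt tZ$ and complex $|z|\le1$,
$$M\Big(\frac12+\frac z{\sqrt t}\Big)=\mathbb E\exp\Big(\frac{L(u)+L(-u)}2+z\,\frac{L(u)-L(-u)}{\sqrt t}\Big).$$
This is an even analytic function of $z$.

The derivatives of $L$ are Bernoulli cumulants, so each is bounded uniformly in $u$ and $t$. Put $\kappa=q(1-q)(1-2q)$. By Taylor's theorem, the exponent equals
$$2qzZ+t\Big(c_0+c_1zZ+c_2Z^2+\frac\kappa3zZ^3\Big)+O\big(t^2(1+|Z|^5)\big),$$
for constants $c_0,c_1,c_2$ depending only on $q$. The exponent is also $O(1+|Z|)$, since $0<L'<1$. We may therefore expand the exponential and integrate term by term. This gives
$$\log M\Big(\frac12+\frac z{\sqrt t}\Big)=2q^2z^2+t\,p(z)+O(t^2)\qquad(|z|\le1),$$
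where $p$ is an even polynomial of degree at most four, with $z^4$ coefficient $8q^3\kappa/3$.

By Cauchy's estimates, for $|z|\le1/2$ the left side equals
$$-\frac h8+\gamma_2z^2+\gamma_4z^4+O(t^2|z|^6),\qquad\gamma_2=2q^2+O(t),\quad\gamma_4=\frac{8q^3\kappa}3\,t+O(t^2).$$
Since $M(1)=1$, setting $z=\sqrt t/2$ gives
$$\gamma_2t=h/2-\gamma_4t^2/4+O(t^5).$$
In particular, $h=4q^2t+O(t^2)$, so $H=A+O(1/T)$.

**Composition.** Put $\omega=1/8+\tau^2/2$ and $z=i\tau\sqrt t$. The last two displays give, for $|\tau|\le1/(2\sqrt t)$,
$$T\log M(\tfrac12+i\tau)=-H\omega+\eta\,\omega\tau^2+O\big(T^{-3}(1+\tau^6)\big).$$
In this range the terms after $-H\omega$ are $O(\omega/T)$. For large $T$ we obtain
$$M(\tfrac12+i\tau)^T=e^{-H\omega}(1+\eta\,\omega\tau^2)+O\big(T^{-3}(1+\tau^{12})e^{-H\omega/2}\big).\tag{10}$$

Now consider $|\tau|>1/(2\sqrt t)$. By (5), the density of $\ell/\sqrt t$ under $\sqrt{dP\,dQ}$ converges pointwise to that of $\mathcal N(0,4q^2)$ as $t\to0$. Its mass is at most 1, so Scheffé's argument gives convergence in $L^1$. Therefore
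$$\sup_\tau\big|M(\tfrac12+i\tau)-e^{-2q^2t\tau^2}\big|\to0 .$$
On the range in question, $|M(\tfrac12+i\tau)|\le e^{-q^2/2}+o(1)$, so its $T$th power is exponentially small.

**Inversion.** We have $\min(e^\ell,e^\epsilon)=e^{(\ell+\epsilon)/2}e^{-|\ell-\epsilon|/2}$ and $e^{-|y|/2}=\frac1{4\pi}\int e^{i\tau y}\,d\tau/\omega$. Hence
$$1-\delta_S(\epsilon)=\frac{e^{\epsilon/2}}{4\pi}\int_{\mathbb R}e^{-i\tau\epsilon}M(\tfrac12+i\tau)^T\,\frac{d\tau}\omega .$$
The same formula with $e^{-H\omega}$ in place of $M^T$ gives $1-\Delta(H,\epsilon)$. Since $1/\omega$ is integrable, the large values of $|\tau|$ contribute an exponentially small error. Inserting (10) and evaluating the Gaussian integral,
$$\delta_S(\epsilon)=\Delta(H,\epsilon)+\eta\Big(\frac{\epsilon^2}{H^2}-\frac1H\Big)\partial_v\Delta(H,\epsilon)+O(T^{-3}).$$
By (1), $\Delta(\cdot,\epsilon)$ has a smooth inverse on the relevant compact range. Inverting, and using $H=A+O(1/T)$, proves the lemma. □

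## C Proof of Theorem 9

The case $q\le1/2$ is Theorem 6(c). Assume $q>1/2$.

**Lower bound.** Let $q<1$ and take one step, with $t=1/\sigma^2$. Since $F(v)\sim\sqrt{v/(2\pi)}$ at $0$,
$$v_S(0)=F^{-1}(qF(4t))\sim4q^2t\qquad(t\to0).$$
Now fix $t$. By (4), $\ell\le\max(u,0)+\log(1+1/a)$. So, as $\epsilon\to\infty$,
$$\delta_S(\epsilon)\le P(\ell>\epsilon)\le\exp\big(-(1+o(1))\epsilon^2/(2t)\big).$$
For fixed $v$, we have $\log\Delta(v,\epsilon)\sim-\epsilon^2/(2v)$. Thus $\limsup_{\epsilon\to\infty}v_S(\epsilon)\le t$. Letting $t\to0$ gives $C(q)\ge4q^2$. The case $q=1$ follows because $C$ is nondecreasing.

**Upper bound.** Put $c=7-3/q>1$. For a step with $q_i\le1/2$, set $V_i^+=V_i^-=V_{q_i,\sigma_i}$.

For a step with $q_i>1/2$, write $\sigma=\sigma_i$, $t=1/\sigma^2$, $\theta=2q_i-1$ and $U=V_{1/2,\sigma}$. Define
$$V_i^+=\begin{cases}4t&\text{with probability }\theta,\\U&\text{otherwise,}\end{cases}\qquad V_i^-=\begin{cases}t&\text{with probability }\theta,\\U&\text{otherwise.}\end{cases}$$
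We claim that the profile $\delta_i$ of this step satisfies, for all real $\epsilon$,
$$\mathbb E\Delta(V_i^-,\epsilon)\le\delta_i(\epsilon)\le\mathbb E\Delta(V_i^+,\epsilon).\tag{11}$$
The step's pair is the mixture, with weights $\theta$ and $1-\theta$, of $(\mathcal N(1,\sigma^2),\mathcal N(-1,\sigma^2))$ and $(P_{1/2,\sigma},Q_{1/2,\sigma})$. Joint convexity gives the right inequality.

For the left inequality, first let $\epsilon\ge0$. Use the optimal test $\{u>u_\epsilon\}$ for the second pair. That pair has $b=t/2$. Since $u=\ell+d$, equation (7) gives $\epsilon\le u_\epsilon\le\epsilon+t/2$.

The first pair has privacy loss $2u$, which is at least $\epsilon$ on this interval. So raising the threshold to $\epsilon+t/2$ can only decrease that pair's contribution. Replacing $\mathcal N(-1,\sigma^2)$ by $\mathcal N(0,\sigma^2)$ decreases it further, to exactly $\Delta(t,\epsilon)$. This proves (11) for $\epsilon\ge0$. All three profiles satisfy the symmetry $\delta(-\epsilon)=1-e^{-\epsilon}+e^{-\epsilon}\delta(\epsilon)$, which extends (11) to negative $\epsilon$.

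Next we compare Laplace transforms. Theorem 4 gives $\Pr[U=t]=1/2$. Also $e^{-\lambda U}\ge e^{-\lambda cU}$ for $\lambda\ge0$. Keeping only the atom at $t$,
$$\mathbb Ee^{-\lambda V_i^+}-\mathbb Ee^{-\lambda cV_i^-}\ge\theta e^{-4\lambda t}+\frac{1-\theta}2e^{-\lambda t}-\frac{1+\theta}2e^{-c\lambda t}\ge0 .$$
The last inequality is Jensen's, because
$$\frac{4\theta+(1-\theta)/2}{(1+\theta)/2}=7-\frac3{q_i}\le c .$$
For steps with $q_i\le1/2$, the same comparison is immediate from $c\ge1$.

Let $V^\pm=\sum_iV_i^\pm$, with independent summands. Multiplying over steps gives $\mathbb Ee^{-\lambda V^+}\ge\mathbb Ee^{-\lambda cV^-}$ for all $\lambda\ge0$. By (1), $1-F$ is completely monotone, so Bernstein's theorem gives $\mathbb EF(V^+)\le\mathbb EF(cV^-)$.

Let $v^-(\epsilon)$ be the equivalent strength of the conditionally Gaussian pair with strength $V^-$. Apply Lemma 3 with $f_1=F(c\,\cdot)$ and $f_2=F$. The ratio of derivatives is proportional to $e^{(c-1)v/8}$, so $\mathbb EF(cV^-)\le F(c\,v^-(0))$.

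Finally, the composition theorem extends both inequalities in (11) to the whole schedule. The proof of Theorem 6(c) gives $v^-(0)\le v^-(\epsilon)$. Altogether,
$$F(v_S(0))\le\mathbb EF(V^+)\le F(c\,v^-(0))\le F(c\,v^-(\epsilon))\le F(c\,v_S(\epsilon)).$$
Hence $C(q)\le c$. □
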